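\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Online Learning of Latency for Wireless Distributed Computing: A Classification of Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An application that is spread over wireless devices returns its answer when the slowest path through its task graph finishes. The known regret bounds that are polynomial in the size of the application either add up the costs of all tasks or assume independent delays, so they do not control this latency in an arbitrary environment. For every class of task graphs closed under subgraphs and every number $M\ge2$ of devices, we determine the optimal exponent $\rho$ in a latency regret bound $\mathrm{poly}(N)\,T^{\rho}$, where $N$ is the number of tasks and $T$ the number of data frames. If the class contains arbitrarily large graphs made of two parallel branches, then $\rho=1$. Otherwise, let $d$ be the largest length of a chain that occurs in arbitrarily many parallel copies. Then $\rho=1/2$ if $d=0$, and $\rho=1-1/(2M^d-1)$ if $d\ge1$. The upper bound is attained by LEXTA, an algorithm that extrapolates the latency of every assignment from a single random probe. The lower bounds hold even for i.i.d.\ frames. We also identify the classes that can be learned from end-to-end measurements alone and, assuming $\mathrm{NP}\ne\mathrm{RP}$, those that can be learned in polynomial time. In both cases they are exactly the classes with $\rho=1/2$.
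\end{abstract}

\section{Introduction}
Phones, vehicles and sensors can run demanding applications by dividing the work among themselves. The application is described by a graph of dependent tasks, and the system decides which device executes each task. Processing and transmission times depend on mobility, interference and competing workloads, so a good assignment has to be learned while the application runs.

Kao, Wright, Krishnamachari and Bai \cite{kao} cast this problem as an adversarial bandit problem. Although there are $M^N$ ways to place $N$ tasks on $M$ devices, their algorithm MABSTA has regret $\mathrm{poly}(N,M)\sqrt T$ over $T$ frames, with no statistical assumption. Their objective is a sum over all nodes and edges of the task graph. This is the right model for energy. They also name processing latency as a quantity of interest, but a sum describes latency only when the tasks run one after another.

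\subsection{Why is latency different?}
When branches of the application run concurrently, the latency of a frame is the length of a longest path. This is the objective of offline methods such as Hermes \cite{hermes}. Its average depends on which delays occur \emph{together}: ten branches that stall in the same frame cost one late frame, while ten branches that stall in different frames cost ten. Estimates of individual devices and channels are therefore not enough. One can treat each assignment as a separate arm, but the regret bound is then of order $\sqrt{M^NT}$, which is the blow-up that MABSTA was designed to avoid. We ask for which applications this blow-up can be avoided, and at what rate.

\subsection{Contributions}
\noindent\textbf{A complete classification:} Theorem~\ref{th:main} gives the optimal regret exponent of every subgraph-closed class of task graphs. The possible values are $1/2$, the numbers $1-1/(2M^d-1)$ for $d\ge1$, and $1$. Two simple families of subgraphs decide which one occurs.

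\noindent\textbf{An algorithm for latency in arbitrary environments:} LEXTA (Latency EXtrapolation based Task Assignment) has regret polynomial in $N$ and sublinear in $T$ on graphs of unbounded width, in which paths may overlap in any way. We know of no earlier guarantee of this kind without independence.

\noindent\textbf{Matching limits on information and computation:} No adaptive choice of probes improves the exponent of LEXTA. Moreover, whenever the exponent exceeds $1/2$, polynomial regret cannot be obtained from end-to-end measurements, nor in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

\section{Background on Bandits and Population Recovery}
In an adversarial multi-armed bandit problem the losses are arbitrary bounded sequences, and the optimal regret grows as the square root of the horizon times the number of arms \cite{auer}. If an arm is a set of components and losses add, then the number of components takes the place of the number of arms, up to polynomial factors. This holds whether the components are observed separately \cite{audibert} or only their total is observed \cite{ahr}.

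For non-additive objectives, Chen \emph{et al.} \cite{sdcb} obtain $\tilde O(\sqrt T)$ regret with polynomial dependence on the problem size, provided that the objective is monotone and the components are mutually independent and stationary. Aoki and Nakamura \cite{aoki} apply this method to the longest of several network paths, and Harada \emph{et al.} \cite{harada} treat non-monotone problems such as scheduling independent jobs with deadlines. Independence lets a learner recover a joint law from its marginals, and it fails when tasks share processors or spectrum. In the adversarial setting, Chen, Han and Wang \cite{chw} study a non-polynomial function of a sum under aggregate feedback, and show that for a fixed subset size all subsets must be treated as separate arms.

Partial monitoring games \cite{bartok} and feedback graphs \cite{alon} have been classified by their regret exponents, which lie in $\{0,1/2,2/3,1\}$. Those results fix one finite game. In our problem every fixed graph has exponent $1/2$, and the other exponents appear because the bound must be polynomial in the size of the graph.

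Our main outside tool comes from lossy population recovery \cite{dvir,moitra}, where one estimates the probability of a binary string from samples whose bits are each revealed with probability $p$. Polyanskiy, Suresh and Wu \cite{psw} show that for $p\le1/2$ accuracy $\epsilon$ needs $\epsilon^{-2(1/p-1)}$ samples, up to logarithms; see also \cite{dos}. We borrow their use of analytic continuation and the extremal function $\exp(-\Lambda\frac{1+z}{1-z})$. Two difficulties remain. Paths overlap and their delays add, so they are not revealed independently like bits. Also, a learner chooses what to observe, so a lower bound for random erasures does not apply to it.

\section{Problem Formulation}
A \emph{task graph} is a simple directed acyclic graph $G=(\mc V,\mc E)$ on $N\ge2$ tasks with one source, the \emph{entry}, and one sink, the \emph{exit}. Any application takes this form after two dummy tasks are added. All paths are directed. There are $M\ge2$ devices, and an assignment is a vector $\mb x\in[M]^N$.

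In frame $t$, task $i$ takes time $D_i^{(j)}(t)$ on device $j$, and the data of edge $(m,n)$ takes time $D_{mn}^{(jk)}(t)$ from device $j$ to device $k$. These delays are arbitrary numbers in $[0,1]$, fixed in advance and unknown. As in \cite{hermes}, a task starts as soon as its inputs arrive. The latency is thus
\[
L_t(\mb x)=\max_{P}\Big(\sum_{i\in P}D_i^{(x_i)}(t)+\sum_{(m,n)\in P}D_{mn}^{(x_mx_n)}(t)\Big),
\]
where $P$ ranges over the paths from entry to exit.

The learner knows $G$, $M$ and $T$. In frame $t$ it chooses $\mb x^t$, possibly at random. As in \cite{kao}, it then observes the delay of every task and edge under $\mb x^t$. Its regret is
\[
\E\sum_{t=1}^TL_t(\mb x^t)-\min_{\mb y\in[M]^N}\sum_{t=1}^TL_t(\mb y).
\]
Let $\mc R(G,T)$ be the smallest worst-case regret of any learner. Let $\mc R_e(G,T)\ge\mc R(G,T)$ be the same quantity under \emph{end-to-end feedback}, where only $L_t(\mb x^t)$ is observed.

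Fix $M$. A nonempty class $\mc G$ of task graphs is \emph{closed} if every task graph that is a subgraph of a member is also a member. Its \emph{exponent} $\rho(\mc G)$ is the infimum of all $\rho$ for which there is a constant $C$ with
\[
\mc R(G,T)\le CN^CT^{\rho}\quad\text{for all }G\in\mc G,\ T\ge1.
\]
Define $\rho_e(\mc G)$ from $\mc R_e$ in the same way. Since $L_t\le2N$, both exponents are at most $1$. Both are at least $1/2$, since placing the entry task is already a bandit problem \cite{auer}.

A \emph{two-branch graph} is the union of two distinct paths that have the same ends and no other common task. For $d\ge1$, the \emph{bundle} $B_{k,d}$ consists of $k$ disjoint chains of $d$ tasks each, connected in parallel between an entry and an exit. We call a closed class \emph{shallow} if its two-branch graphs have bounded size. For such a class let
\[
d(\mc G)=\max\{d\ge1: B_{k,d}\in\mc G\text{ for all }k\},
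\]
with $d(\mc G)=0$ if the set is empty. This number is finite, because $B_{2,d}$ is a two-branch graph.

\begin{theorem}\label{th:main}
Let $M\ge2$ and let $\mc G$ be a closed class. Then
\[
\rho(\mc G)=
\begin{cases}
\dfrac12 & \mc G\text{ shallow},\ d(\mc G)=0,\\[2mm]
1-\dfrac1{2M^{d(\mc G)}-1} & \mc G\text{ shallow},\ d(\mc G)\ge1,\\[2mm]
1 & \mc G\text{ not shallow}.
\end{cases}
\]
In the first case $\rho_e(\mc G)=1/2$, and in the other two $\rho_e(\mc G)=1$.
\end{theorem}

The first case follows from Theorem~\ref{th:time}(a). The second follows from Theorem~\ref{th:upper} and Theorem~\ref{th:lower}(a),(b), and the third from Theorem~\ref{th:lower}(c).

\section{LEXTA Algorithm}
A \emph{cut task} is one that lies on every path from entry to exit. The cut tasks are linearly ordered. A \emph{stage} is the union of all paths between two consecutive cut tasks, which are its \emph{ends}. The stages of a shallow class have a simple form.

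\begin{lemma}\label{lem:hubs}
Let $\mc G$ be shallow and $d=d(\mc G)$. There is a constant $h$ such that every stage of every $G\in\mc G$ has the following properties. Its paths have at most $h$ tasks. It has a set $X$ of at most $h$ tasks, including both ends, such that its paths avoiding $X$ have at most $d$ tasks.
\end{lemma}

We call the members of $X$ \emph{hubs}. In this section $d\ge1$, and throughout the paper $q=M^d$.

Give each edge a weight equal to its delay plus the delay of its head, and add the delay of the entry to the edges that leave it. Weights lie in $[0,3]$. The latency is the sum over stages of the \emph{stage latency}, the largest weight of a path between the ends of the stage.

Fix a frame, a stage and a target assignment $\mb y$. Let $V$ be the set of non-hub tasks of the stage. For $U\subseteq V$, let $\ell(U)$ be the largest weight under $\mb y$ of a path between the ends that stays in $X\cup U$, or $0$ if there is none. We want to estimate $\ell(V)$. For $S\subseteq V$ define the polynomial
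\[
F_S(p)=\sum_{U\subseteq S}p^{|U|}(1-p)^{|S|-|U|}\ell(U).
\]
Suppose that we play a uniformly random $\mb x$, and put $S=\{i\in V:x_i=y_i\}$. If $\mb x$ agrees with $\mb y$ on the hubs, the feedback determines $F_S$. Sampling twice multiplies the sampling rates, so as polynomials
\begin{equation}\label{eq:thin}
\E F_S(p)=F_V(p/M).
\end{equation}
Hence $F_S(M)$ is unbiased for $F_V(1)=\ell(V)$, but it can be exponentially large in $N$. LEXTA instead evaluates $F_S$ at complex points where its size is bounded independently of $N$, and extrapolates.

For $\gamma\in(0,1]$ let $\eta=1/(2\ln(e/\gamma))$. For $\re\zeta>0$ define, with principal roots,
\begin{align*}
\Phi_S(\zeta)&=F_S\Big(\big(\tfrac{2}{1+\zeta}\big)^{1/d}\Big),\\
\mc K(\zeta)&=\frac{\gamma^{1-\zeta}}{2\pi \mathrm i\,(\zeta-1)}\Big(\frac2{1+\zeta}\Big)^{h^2+1}.
\end{align*}
The estimate of the stage latency is
\begin{equation}\label{eq:est}
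\begin{split}
\hat\ell={}&M^{|X|}\,\ind\{x_i=y_i\ \forall i\in X\}\\
&\times\re\int_{\re\zeta=q(1+\eta)-1}\mc K(\zeta)\,\Phi_S\Big(\frac{1+\zeta}q-1\Big)\,\mathrm d\zeta,
\end{split}
\end{equation}
where the line is traversed upward. Let $\hat L_t(\mb y)$ be the sum of these estimates over all stages. Algorithm~\ref{alg} passes them to exponential weights.

\begin{algorithm}[t]
\caption{LEXTA}\label{alg}
\begin{algorithmic}[1]
\Procedure{LEXTA}{$\gamma,\alpha$}
\State $w_{\mb y}\gets1$ for all $\mb y\in[M]^N$
\For{$t\gets1,\dots,T$}
\If{a coin of bias $\gamma$ shows heads}
\State play a uniformly random $\mb x^t$
\State compute every $\hat L_t(\mb y)$ from (\ref{eq:est})
\State $w_{\mb y}\gets w_{\mb y}\exp(-\alpha\hat L_t(\mb y))$ for all $\mb y$
\Else
\State play $\mb y$ with probability $\propto w_{\mb y}$
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
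Let $\mc G$ be shallow with $d=d(\mc G)\ge1$, let $G\in\mc G$, and let $T\ge N\ln M$. Put
\[
\gamma=\Big(\frac{N\ln M}T\Big)^{\frac1{2q-1}},\qquad A=3hM^he^q(2/\eta)^{h^2+1},
\]
and $\alpha=\gamma^{2q-3}/(NA)$. Then the regret of Algorithm~\ref{alg} is at most
\[
(4A+2)N\gamma T=\tilde O\big(N^{1+\frac1{2q-1}}\,T^{1-\frac1{2q-1}}\big).
\]
\end{theorem}
Here $\tilde O$ hides a constant and a power of $\ln T$ that depend only on $\mc G$ and $M$. For $T<N\ln M$ the trivial bound $2NT$ has the same form. Appendix~\ref{app:upper} proves Lemma~\ref{lem:hubs} and Theorem~\ref{th:upper}. Note that the exponent depends on $d$ and not on the number of tasks along a path, which can be much larger.

\section{Lower Bounds}
\begin{theorem}\label{th:lower}
Fix $M\ge2$, $d\ge1$ and $\epsilon>0$. There are $c,C>0$ such that for every $T\ge2$:
\begin{enumerate}
\item[(a)] $\mc R(B_{k,d},T)\ge c\,T^{1-\frac1{2q-1}-\epsilon}$ for some $k\le C\ln T$;
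\item[(b)] $\mc R_e(B_{k,d},T)\ge c\,T^{1-\epsilon}$ for some $k\le C\ln T$.
\end{enumerate}
In addition,
\begin{enumerate}
\item[(c)] every two-branch graph $G$ with $N\ge8$ tasks satisfies $\mc R(G,T)\ge T/(8N^2)$ for all $T\le2^{N/2-3}$.
\end{enumerate}
All three bounds hold for i.i.d.\ frames.
\end{theorem}

In each part one can take $N=O(\ln T)$, so no polynomial in $N$ can absorb the loss. The proof is in Appendix~\ref{app:lower}. The constants in (a) are very large, and the statement concerns exponents rather than practical horizons.

Part (a) is the main difficulty. We hide the best assignment among many candidates, arranged so that \emph{any} probe sees little more than a $1/q$ fraction of the slow chains of almost every candidate. The arrangement is the long code of Bellare, Goldreich and Sudan \cite{bgs}, with the usual observation that one function correlates with few coordinates. It uses exponentially many tasks, so by itself it says nothing about bounds that are polynomial in $N$. We therefore keep it at constant size and take a product of $O(\ln T)$ copies.

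Define the \emph{learning time} as the horizon beyond which the optimal regret per frame stays below $\epsilon$. Theorems~\ref{th:upper} and~\ref{th:lower} give the following.

\begin{corollary}
On a shallow class with $d=d(\mc G)\ge1$, the learning time is at most $\mathrm{poly}(N,\ln\frac1\epsilon)\,\epsilon^{-(2M^d-1)}$. No smaller constant can replace $2M^d-1$.
\end{corollary}

\section{Polynomial Time Learning}
Algorithm~\ref{alg} stores $M^N$ weights. For additive costs, dynamic programming removes this burden on trees and their series and parallel compositions \cite{kao}. For latency the boundary lies elsewhere.

\begin{theorem}\label{th:time}
Let $\mc G$ be shallow.
\begin{enumerate}
\item[(a)] If $d(\mc G)=0$, a polynomial time learner has regret $\mathrm{poly}(N)\sqrt{T\ln(2T)}$ under end-to-end feedback.
\item[(b)] If $d(\mc G)\ge1$ and $\mathrm{NP}\ne\mathrm{RP}$, no learner running in time $\mathrm{poly}(N,T)$ has regret $\mathrm{poly}(N)\,T^\rho$ with $\rho<1$.
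\end{enumerate}
\end{theorem}

\subsection{Bounded Stages}
If $d(\mc G)=0$, then by Lemma~\ref{lem:hubs} every stage has at most $h$ tasks. Form a layered network with a node for each pair of a cut task and a device. For each assignment of a stage, add an arc between the corresponding nodes of its two ends, with loss equal to the stage latency. There are at most $NM^h$ arcs. Paths through all layers correspond to assignments, and the loss of a path is the latency. Abernethy, Hazan and Rakhlin \cite{ahr} give a polynomial time algorithm for online shortest paths that observes only the loss of its path and has regret $\sqrt{T\ln(2T)}$ times a polynomial in the network size. This proves (a).

\subsection{Wide Stages}
If $d=d(\mc G)\ge1$, take a Max-Cut instance with $k$ vertices and $m$ edges. Represent vertex $i$ by the first task of chain $i$ in $B_{k,d}$. In each frame choose a uniformly random edge with a random orientation $(i,j)$. Task $i$ has delay $1$ unless it is on device $1$, task $j$ has delay $1$ unless it is on device $2$, and all other delays are $0$.

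The probability of latency $0$ is at most the size of the cut $\{i:x_i=1\}$ divided by $2m$, with equality if only devices $1$ and $2$ are used. So an assignment that does not give a maximum cut loses at least $1/(2m)$ per frame. For a polynomially large $T$ the assumed regret is at most $T/(4m)$. The assignment of a random frame then gives a maximum cut with probability at least $1/2$. This proves (b).

\section{Applications to Wireless Workflows}
We apply Theorem~\ref{th:main} to three families, each closed under subgraphs as above.

\subsection{Data-parallel Offloading}
Consider any number of fork--join blocks $B_{k,1}$ in series, with arbitrary widths. This class is shallow with $d=1$. Its exponent is $2/3$ for a phone and one server, and $4/5$ when a second server is added. For additive costs, more devices change only the coefficient of $\sqrt T$. For latency they change the rate.

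\subsection{Pipelines with a Bypass}
Now add one edge from the entry to the exit across $r$ such blocks. For each fixed $r$ we still have $d=1$, because every chain of two tasks contains one of the $r+1$ junctions. The exponent is unchanged, although the graph is now a single stage whose paths have up to $2r+1$ tasks. If $r$ is unbounded, this one edge raises the exponent to $1$.

\subsection{Sensor Aggregation}
Consider aggregation trees with at most $H$ levels below the root, with an entry that triggers the leaves. Here $d=H$, so the exponent is $1-1/(2M^H-1)$. It stays the same if arbitrary edges between consecutive levels are allowed. If the number of aggregating tasks is bounded and only the leaves are numerous, then $d=1$. Trees of unbounded height have exponent $1$.

\section{Conclusion}
We have determined the rate at which latency can be learned in an arbitrary environment, for every subgraph-closed class of task graphs. The guarantees known for additive costs, namely $\sqrt T$ regret and polynomial time, carry over exactly to series of bounded stages (for time, assuming $\mathrm{NP}\ne\mathrm{RP}$). Wide stages remain learnable from per-task measurements, at a rate fixed by the number of devices and the length of the chains that are repeated in parallel. Long parallel branches are not learnable with polynomial regret. Our model, like those of \cite{kao,hermes}, does not include queueing among tasks placed on the same device, and we leave that case open.

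\appendices
\section{Proof of Theorem \ref{th:upper}}\label{app:upper}
\subsection{Proof of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
Let $b\ge2$ bound the number of tasks in a two-branch graph of $\mc G$. Call a path between the ends of a stage \emph{full}. Every path in the stage extends to a full one.

No task other than the ends lies on all full paths, since it would be a cut task. By Menger's theorem, either the ends are adjacent or two full paths form a two-branch graph. In both cases some full path $P_0$ has at most $b$ tasks. Let $P$ be any full path. By acyclicity, the tasks common to $P$ and $P_0$ appear on both in the same order. Between consecutive common tasks, the two paths either use the same edge or form a two-branch graph. Hence $P$ has at most $b^2$ tasks.

By the definition of $d$ and closure, there is $k_0$ such that $B_{k_0,d'}\notin\mc G$ for all $d<d'\le b^2$. Take a maximal family of disjoint paths with $d+1$ tasks in the stage, and call them \emph{marked}. Extend each to a full path. A full path contains at most $b^2$ marked paths, so after keeping a $1/b^2$ fraction of the family we may assume that the extensions are distinct. Their task sets are then distinct as well.

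The sunflower lemma \cite{er} says that any sufficiently large family of sets of size at most $b^2$ contains $k_0b^4+b^2$ sets whose pairwise intersections all equal one set $Y$. Suppose that this applies to the extensions. Then $Y$ contains both ends, and $|Y|\le b^2$. Discard the at most $b^2$ extensions whose marked path meets $Y$. Each remaining marked path lies strictly between two consecutive tasks of $Y$, in a piece of its extension that has $d'$ inner tasks for some $d<d'\le b^2$. At least $k_0$ of these pieces have the same ends and the same $d'$. They form $B_{k_0,d'}$, a contradiction.

So the number of marked paths is bounded in terms of $\mc G$. Let $X$ consist of their tasks and the two ends. By maximality, no path with $d+1$ tasks avoids $X$.
\end{proof}

For a family $H$ of subsets of a finite ground set, let $\phi_H(p)$ be the probability that a random set $U$, which contains each element independently with probability $p$, contains no member of $H$. This is a polynomial in $p$. If $H$ consists of $w$ disjoint sets of size $d$, then $\phi_H((1-z)^{1/d})=z^w$. The next lemma says that an overlapping family behaves like a mixture of disjoint ones. It was suggested by the product rule for Bernstein functions of fractional powers \cite[Ch.~3]{ssv}.

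\begin{lemma}\label{lem:pos}
If all members of $H$ have at most $d$ elements, then the Taylor series of $\phi_H((1-z)^{1/d})$ on $|z|<1$ has nonnegative coefficients.
\end{lemma}
\begin{proof}
We use induction on the size of the ground set. If it is empty, $\phi_H$ is the constant $0$ or $1$.

In general, by the Margulis--Russo formula \cite{russo}, $-\phi_H'(p)$ is the sum over elements $v$ of the probability that $U\cup\{v\}$ contains a member of $H$ while $U\setminus\{v\}$ does not. Order the members of $H$, and split this event according to the first member $e\ni v$ contained in $U\cup\{v\}$. We obtain
\[
-\phi_H'(p)=\sum_v\sum_{e\ni v}p^{|e|-1}\phi_{H_{v,e}}(p).
\]
Here $H_{v,e}$ consists of the sets $f\setminus e$, where $f\in H$ either does not contain $v$, or contains $v$ and precedes $e$. Its ground set omits $e$, so the induction hypothesis applies to it. With $p=(1-z)^{1/d}$ we have $\mathrm dp/\mathrm dz=-p^{1-d}/d$, and therefore
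\[
\frac{\mathrm d}{\mathrm dz}\phi_H(p)=\frac1d\sum_v\sum_{e\ni v}(1-z)^{-(d-|e|)/d}\,\phi_{H_{v,e}}(p).
\]
Since $|e|\le d$, every factor on the right has nonnegative coefficients in $z$. The constant term $\phi_H(1)$ is nonnegative too.
\end{proof}

\begin{lemma}\label{lem:growth}
For all $S\subseteq V$ and $\re\zeta>0$,
\[
|\Phi_S(\zeta)|\le3h\big(|1+\zeta|/\re\zeta\big)^{h^2}.
\]
\end{lemma}
\begin{proof}
A \emph{segment} is a path between two hubs whose inner tasks all lie in $S$. It has at most $d$ inner tasks. For each of the at most $h^2$ ordered pairs of hubs, list its segments by decreasing weight. End the list with a dummy entry that has no inner tasks and stands for ``no segment''. Given $U\subseteq S$, select from each list the first entry whose inner tasks lie in $U$. The tuple $\tau$ of selected entries determines $\ell(U)\in[0,3h]$, since a longest path in $X\cup U$ can be assembled from the selected segments.

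Let $P_\tau(p)$ be the probability of $\tau$ when $U$ is sampled from $S$ at rate $p$. Let $I$ be the set of inner tasks in $\tau$, so $|I|\le dh^2$. The tuple $\tau$ is selected exactly when $I\subseteq U$ and no earlier entry of any list has its remaining inner tasks in $U$. Thus $P_\tau(p)=p^{|I|}\phi_H(p)$ for a family $H$ of subsets of $S\setminus I$ of size at most $d$.

Let $|z|<1$, $p=(1-z)^{1/d}$ and $\bar p=(1-|z|)^{1/d}\le|p|$. Lemma~\ref{lem:pos} gives $|\phi_H(p)|\le\phi_H(\bar p)$, so
\[
|P_\tau(p)|\le\Big(\frac{|1-z|}{1-|z|}\Big)^{h^2}P_\tau(\bar p).
\]
The probabilities $P_\tau(\bar p)$ sum to $1$. Hence $|F_S(p)|$ is at most $3h(|1-z|/(1-|z|))^{h^2}$. Finally take $z=(\zeta-1)/(\zeta+1)$. Then $1-z=2/(1+\zeta)$ and
\[
1-|z|\ge\frac{1-|z|^2}2=\frac{2\re\zeta}{|1+\zeta|^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:est}
The estimate (\ref{eq:est}) satisfies $|\hat\ell|\le A\gamma^{2-q}$ and $|\E\hat\ell-\ell(V)|\le A\gamma$.
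\end{lemma}
\begin{proof}
Let $\Gamma_0$ be the line $\re\zeta=\eta$ and $\Gamma_1$ the line $\re\zeta=q(1+\eta)-1$. Since $\eta\le1/2$ and $q\ge2$, they lie on opposite sides of the point $1$, at distance at least $\eta$ from it. So on both lines $|\zeta-1||\zeta+1|\ge\eta(1+\omega^2)$, where $\omega=\operatorname{Im}\zeta$.

On $\Gamma_1$ the point $\zeta'=(1+\zeta)/q-1$ has real part $\eta$, and $|1+\zeta'|\le|1+\zeta|$. By Lemma~\ref{lem:growth}, both $|\mc K(\zeta)\Phi_S(\zeta')|$ on $\Gamma_1$ and $|\mc K(\zeta)\Phi_V(\zeta)|$ on $\Gamma_0$ are at most
\begin{equation}\label{eq:integrand}
\frac{3h(2/\eta)^{h^2+1}}{2\pi(1+\omega^2)}\,\gamma^{1-\re\zeta}.
\end{equation}
As $\gamma^{-\eta}\le e$, the last factor is at most $e^q\gamma^{2-q}$ on $\Gamma_1$ and at most $e\gamma$ on $\Gamma_0$. Integrating over $\Gamma_1$ gives the first claim.

The factor in front of the integral in (\ref{eq:est}) has mean $1$ and is independent of $S$. By (\ref{eq:thin}) and $q=M^d$, we have $\E\Phi_S(\zeta')=\Phi_V(\zeta)$. Hence $\E\hat\ell=\re\int_{\Gamma_1}\mc K\Phi_V$. Between the two lines $\mc K\Phi_V$ is uniformly $O(\omega^{-2})$ as $|\omega|\to\infty$, and its only possible pole is at $1$. The residue theorem gives
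\[
\int_{\Gamma_1}\mc K\Phi_V-\int_{\Gamma_0}\mc K\Phi_V=\Phi_V(1)=\ell(V).
\]
By (\ref{eq:integrand}), the integral over $\Gamma_0$ has modulus at most $A\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
There are at most $N$ stages. By Lemma~\ref{lem:est}, $\hat L_t(\mb y)$ has magnitude at most $NA\gamma^{2-q}$ and bias at most $NA\gamma$. In particular $\alpha|\hat L_t(\mb y)|\le\gamma^{q-1}\le1$.

Let $\pi_t$ be the normalized weights at the start of frame $t$, and let $\mc T$ be the set of exploration frames. Apply $e^{-v}\le1-v+v^2$, valid for $|v|\le1$, to each change of the total weight, and bound the final total from below by $w_{\mb y}$. This gives the standard inequality
\[
\sum_{t\in\mc T}\big(\langle\pi_t,\hat L_t\rangle-\hat L_t(\mb y)\big)\le\frac{N\ln M}\alpha+\alpha(NA\gamma^{2-q})^2|\mc T|.
\]
Since $N\ln M=\gamma^{2q-1}T$ and $\E|\mc T|=\gamma T$, each term on the right has expectation $NA\gamma^2T$. The coin and the probe of frame $t$ are independent of $\pi_t$, so the left side has expectation at least
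\[
\gamma\sum_{t=1}^T\E\big(\langle\pi_t,L_t\rangle-L_t(\mb y)\big)-2NA\gamma^2T.
\]
Thus the last sum is at most $4NA\gamma T$. Exploration adds at most $2N\gamma T$ to the regret.\hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
The worst-case regret is at least the expected regret against any fixed assignment in any i.i.d.\ environment, so it suffices to bound the latter.

For (a) and (b) we work on a bundle. The edges, the entry and the exit have delay $0$, and all other delays are $0$ or $1$. One reference chain always has total delay $d-1$. We ignore the devices chosen for the entry, the exit and this chain. A chain is \emph{slow} if all its $d$ tasks have delay $1$. The latency is $d-1$ if no chain is slow, which we call \emph{success}, and $d$ otherwise.

The devices used on a chain form a \emph{pattern} in $\mc A=[M]^d$, so $|\mc A|=q$. A \emph{trap for $a\in\mc A$} gives the $i$th task of a chain delay $1$ on device $a_i$ and delay $0$ elsewhere. The trap is \emph{triggered}, making the chain slow, exactly when pattern $a$ is played.

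A \emph{gadget} consists of a finite set $\mc C$ of chains with random delays, candidates $\mb x^{(1)},\dots,\mb x^{(n)}\in\mc A^{\mc C}$, and mean-zero random variables $\psi_1,\dots,\psi_n\in[-1,1]$ defined on the same probability space as the delays. Let $f(\mb x)$ indicate that no chain of $\mc C$ is slow under $\mb x$. The \emph{view} $O_{\mb x}$ is the vector of observed delays, or just $f(\mb x)$ under end-to-end feedback. Put
\[
\sigma(\mb x,s)=\E\big[\E[\psi_s\mid O_{\mb x}]^2\big].
\]
The gadget has \emph{strength} $\mu>0$ if there is $g\in(0,1)$ with $n\ge g^{-\mu-1}$ such that:
\begin{enumerate}
\item[(G1)] $\E f(\mb x^{(s)})$ does not depend on $s$;
\item[(G2)] $\E[\psi_sf(\mb x^{(s)})]\ge g$ for all $s$;
\item[(G3)] $\sigma(\mb x^{(s')},s)=0$ whenever $s'\ne s$;
\item[(G4)] $\frac1n\sum_s\sigma(\mb x,s)\le g^\mu$ for every $\mb x\in\mc A^{\mc C}$.
\end{enumerate}

\subsection{Proof of lemmas}
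\begin{lemma}\label{lem:amp}
Suppose that a gadget of strength $\mu$ exists in one of the two feedback models. Then for every $T\ge2$, some bundle with $O(\ln T)$ chains forces regret $\Omega(T^{\mu/(\mu+1)}/\ln T)$ in that model. The constants depend only on the gadget.
\end{lemma}
\begin{proof}
\emph{A test for candidates.} Place a trap for $b_c$ on each chain $c\in\mc C$. Then $\mb x$ succeeds if and only if $x_c\ne b_c$ for all $c$. The matrix of these indicators is a tensor power of the $q\times q$ matrix with zeros on the diagonal and ones elsewhere. It is therefore invertible and has constant row sums. Take the preimage of the indicator vector of the candidates, add a large constant vector, and normalize. We get a distribution on $\mb b$ under which $\mb x$ succeeds with probability
\[
c_0+c_1\ind\{\mb x\text{ is a candidate}\},\qquad 0<c_1\le1.
\]

\emph{The environments.} Let $J$ be the least integer with $g^{-J(\mu+1)}\ge16T$. Then $J=O(\ln T)$ and $n^J\ge16T$. Use $J$ copies of $\mc C$, and put $\theta=c_1/(4J)$. In environment $\Prb_0$, a frame is a \emph{main frame} with probability $\theta$, and then the copies receive independent delays from the gadget. Otherwise one uniformly chosen copy receives the test, and the others have delay $0$. For $\mb s\in[n]^J$, environment $\Prb_{\mb s}$ differs only in main frames, whose law is reweighted by the density
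\[
1+\tfrac12\prod_{j=1}^J\psi_{s_j},
\]
with the $j$th factor evaluated on copy $j$.

Call an assignment \emph{regular} if it plays a candidate on every copy. In each environment, the success probability of any regular assignment exceeds that of any irregular one by at least $(1-\theta)c_1/J-\theta\ge2\theta$. Under $\Prb_0$ all regular assignments are equally good, by (G1). Under $\Prb_{\mb s}$ the regular assignment indexed by $\mb s$ gains at least $\theta g^J/2$, by (G2). The other regular assignments gain nothing, by (G3) and because $f(\mb x)$ is a function of $O_{\mb x}$.

\emph{Information.} Give the learner the kind of each frame and the views of all copies, which can only help it. If it plays $(\mb x_1,\dots,\mb x_J)$ in a main frame, the likelihood ratio of its observation is $1+\frac12\prod_j\E[\psi_{s_j}\mid O_{\mb x_j}]$. Since $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$, the divergence $\mathrm{KL}(\Prb_0\|\Prb_{\mb s})$ of one frame is at most $\prod_j\sigma(\mb x_j,s_j)$. Averaged over $\mb s$, this is at most $g^{\mu J}$ by (G4). For a regular assignment the average is at most $n^{-J}$, by (G3).

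Let $T'$ be the expected number of irregular plays under $\Prb_0$. If $T'\ge g^{-\mu J}/16$, the regret under $\Prb_0$ is at least $\theta g^{-\mu J}/8$. Otherwise, by the chain rule, the average divergence between whole histories is at most $g^{\mu J}T'+Tn^{-J}\le1/8$. By Pinsker's inequality the average total variation distance is at most $1/4$. So, on average over $\mb s$, the assignment indexed by $\mb s$ is played under $\Prb_{\mb s}$ at most $T(n^{-J}+1/4)\le T/2$ times in expectation. Some $\Prb_{\mb s}$ then gives regret at least $\theta g^JT/4$. Since $g^{-J}=\Theta(T^{1/(\mu+1)})$, both bounds have the claimed order.
\end{proof}

\begin{lemma}\label{lem:lock}
Under end-to-end feedback there are gadgets of every strength.
\end{lemma}
\begin{proof}
The following gadget is called the \emph{lock}. It has $n$ chains and independent uniform signs $\xi_1,\dots,\xi_n$. The first $d-1$ tasks of each chain always have delay $1$. The last task of chain $s$ has delay $1$ exactly when it is on device $2$ and $\xi_s=-1$. Candidate $s$ puts this task on device $2$ and every other task on device $1$. Let $\psi_s=\xi_s$. Then (G1)--(G3) hold with $g=1/2$.

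Suppose that $\mb x$ uses device $2$ for the last task of $m\ge1$ chains. It succeeds exactly when those $m$ signs are positive. For each of these chains $s$,
\[
\sigma(\mb x,s)=2^{-m}+\frac{4^{-m}}{1-2^{-m}}=\frac1{2^m-1},
\]
and $\sigma(\mb x,s)=0$ for every other chain. If $m=0$, all $\sigma(\mb x,s)$ vanish. The average is thus at most $1/n$, and any $n\ge2^{\mu+1}$ gives strength $\mu$.
\end{proof}

\begin{lemma}\label{lem:gadget}
When all delays of the played assignment are observed, there are gadgets of every strength $\mu<2(q-1)$.
\end{lemma}
\begin{proof}
We use parameters $\kappa\in(0,1/8)$, $\Lambda>0$, $n$ and $K$, to be chosen in this order. Put $r=1-\kappa$ and $g=\kappa^2e^{-\Lambda}/8$. Fix one pattern and denote it by $0$.

\emph{Step 1: Construction.} The gadget consists of a lock with $n$ chains and a \emph{bank}. The bank has $K$ chains of each \emph{type} $u\in\mc A^n$. Candidate $s$ acts on the lock as before, and plays $u_s$ on every chain of type $u$. For $Q\subseteq[n]$, let $\lambda_Q$ be the uniform distribution on the types with $u_j=0$ for all $j\in Q$.

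Independently of the lock, draw a uniformly random $Q\subseteq[n]$ and independent counts $W_0,\dots,W_n$ with $\Prb(W_j=w)=\kappa r^w$ for $w\ge0$. Then create the following traps independently:
\begin{itemize}
\item $W_0$ \emph{common} traps for pattern $0$, with types drawn from $\lambda_Q$;
\item for each $s\in Q$, $W_s$ traps \emph{private to $s$}. Each has a type $u$ drawn from $\lambda_{Q\setminus\{s\}}$ conditioned on $u_s\ne0$, and is a trap for $u_s$.
\end{itemize}
Each trap is placed on a uniformly random chain of its type. Every other chain gets a \emph{decoy}: its delay vector is uniform on $\{0,1\}^d\setminus\{\mb1\}$ and does not depend on the devices. If two traps land on one chain, all delays in the bank are set to $1$ instead.

The function
\[
\Psi(z)=\exp\Big(-\Lambda\frac{1+z}{1-z}\Big)=\sum_{w\ge0}a_wz^w
\]
is bounded by $1$ on the unit disc. Hence $a_w\in[-1,1]$, and $a_0=e^{-\Lambda}$. Let $\beta(i,j)=\binom{i+j}iq^{-i}(1-1/q)^j\le1$, and define
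\[
\psi_s=\xi_s\,\ind\{s\in Q\}\,Z_s,\qquad Z_s=a_{W_0+W_s}\,\beta(W_0,W_s).
\]
The factor $\xi_s$ gives $\E\psi_s=0$. It also gives (G3), since no other candidate observes $\xi_s$. Property (G1) holds by symmetry. If $s\in Q$, then candidate $s$ triggers all common traps and its own private traps, and no others. So it succeeds exactly when $\xi_s=1$, $W_0=W_s=0$ and no traps collide. As $K\to\infty$, $\E[\psi_sf(\mb x^{(s)})]$ therefore tends to $\kappa^2e^{-\Lambda}/4=2g$, and (G2) holds for large $K$. It remains to prove (G4), so fix any $\mb x$.

\emph{Step 2: Untriggered traps are almost invisible.} Let $I$ consist of the signs of the lock, the set $Q$ and, for each class of traps (common, or private to a given index), the multiset of chains on which $\mb x$ triggers a trap of that class. Build a simulated view $\tilde O$ from $I$: show the lock correctly, show $\mb1$ on the triggered chains, and show fresh decoys on the rest of the bank. We claim that $(\psi_s,O_{\mb x})$ and $(\psi_s,\tilde O)$ are within total variation distance
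\[
\delta_K=\E\big[m^2/K+m\sqrt{2^d/K}\big],
\]
where $m$ is the total number of traps. Note that $\delta_K\to0$ and that $\delta_K$ does not depend on $\mb x$.

Condition on the signs, $Q$, the counts, and the types and patterns of the traps. This fixes $\psi_s$. Start with an array of independent decoys on all chains of the bank, and place the traps one at a time. If a trap is triggered, record its chain and leave the array alone. Otherwise record nothing, and overwrite the entry of its chain $c$ by the vector $v_c\ne\mb1$ that $\mb x$ would observe there. At the end, write $\mb1$ on the recorded chains. The result is the true view of the bank unless two traps collide, which has probability at most $m^2/K$.

Apply one such step to an array of independent decoys. On the event that nothing is recorded, the new array $(o_c)$ has density
\[
\frac{2^d-1}K\sum_{c}\ind\{o_c=v_c\}
\]
with respect to the law of independent decoys. The sum is over the chains of the trap's type on which it would not be triggered. Under that law, this density has mean equal to the probability of the event, and variance at most $2^d/K$. So the record and the new array are within distance $\sqrt{2^d/K}$ of the record together with an independent array of decoys. Applying the triangle inequality over the $m$ steps proves the claim.

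For any observation $O$, the quantity $\E[\E[\psi_s|O]^2]$ is the maximum of $\E[2\psi_s\varphi(O)-\varphi(O)^2]$ over functions with $|\varphi|\le1$, and the integrand lies in $[-3,1]$. Since $\tilde O$ depends only on $I$ and independent randomness, we conclude that
\begin{equation}\label{eq:ideal}
\sigma(\mb x,s)\le\E\big[\E[\psi_s\mid I]^2\big]+4\delta_K.
\end{equation}

\emph{Step 3: Few candidates are probed at a high rate.} Let $\nu_a(u)$ be the fraction of the chains of type $u$ on which $\mb x$ plays $a$. For $s\notin Q'$ put $p(Q',s)=\E_{u\sim\lambda_{Q'}}\nu_{u_s}(u)$. In $L^2(\lambda_{Q'};\mathbb R^{\mc A})$, the function $\nu=(\nu_a)_a$ has norm at most $1$. The functions $\chi_s(u)=(\ind\{u_s=a\}-1/q)_a$, for $s\notin Q'$, are orthogonal and have norm at most $1$. Also $\langle\nu,\chi_s\rangle=p(Q',s)-1/q$. By Bessel's inequality, each $Q'$ has at most $\kappa^{-2}$ indices $s$ with $p(Q',s)>1/q+\kappa$. So for independent uniform $s$ and $Q$,
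\begin{equation}\label{eq:bessel}
\Prb\big(s\in Q,\ p(Q\setminus\{s\},s)>\tfrac1q+\kappa\big)\le\frac1{n\kappa^2}.
\end{equation}

\emph{Step 4: A low rate reveals little.} Condition on a set $Q\ni s$ with $p:=p(Q\setminus\{s\},s)\le1/q+\kappa$. Let $p_0$ and $p_1$ be the probabilities that $\mb x$ triggers a given common trap and a given trap private to $s$. Splitting according to whether $u_s=0$ gives $p=p_0/q+(1-1/q)p_1$. Let $Y=(Y_0,Y_1)$ count the triggered traps of these two classes. Given $Q$ and $Y$, the rest of $I$ is independent of $(W_0,W_s)$. Hence $\E[\psi_s|I]=\xi_s\E[Z_s|Y]$.

Put $c=r(1-p)$, $b_0=rp_0/q$ and $b_1=r(1-1/q)p_1$, so that $b_0+b_1=rp$. The binomial theorem gives
\[
\E\big[Z_sz_0^{Y_0}z_1^{Y_1}\big]=\kappa^2\,\Psi(c+b_0z_0+b_1z_1).
\]
Write $\Psi(c+v)=\sum_y\Psi_yv^y$ and $t_{ij}=\binom{i+j}ib_0^ib_1^j$. Comparing coefficients,
\[
\E\big[Z_s\ind\{Y=(i,j)\}\big]=\kappa^2\Psi_{i+j}t_{ij}.
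\]
Repeat this calculation with $1/(1-z)$ in place of $\Psi$, that is, with every $a_w$ replaced by $1$. Since $\beta\le1$, we get
\[
\Prb\big(Y=(i,j)\big)\ge\kappa^2(1-c)^{-(i+j)}t_{ij}.
\]
Now $\sum_{i+j=y}t_{ij}=(rp)^y$. With $R^2=rp(1-c)=rp(rp+\kappa)$ it follows that
\[
\E\big[\E[Z_s|Y]^2\big]\le\sum_y\Psi_y^2R^{2y}.
\]
We have $R\le rp+\kappa/2$. Therefore $c+R<1$ and $c-R\ge1-2p'$, where $p'=1/q+2\kappa$. By Parseval's identity, the last sum is at most the maximum of $|\Psi|^2$ on the circle $|z-c|=R$. This circle lies in the disc with diameter $[1-2p',1]$, on which $\re\frac{1+z}{1-z}\ge1/p'-1$. Thus
\begin{equation}\label{eq:low}
\E\big[\E[Z_s|Y]^2\big]\le e^{-2\Lambda(1/p'-1)}.
\end{equation}

\emph{Step 5: Parameters.} If $s\notin Q$ then $\psi_s=0$. Combining (\ref{eq:ideal}), (\ref{eq:bessel}) and (\ref{eq:low}),
\[
\frac1n\sum_s\sigma(\mb x,s)\le e^{-2\Lambda(1/p'-1)}+\frac1{n\kappa^2}+4\delta_K.
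\]
Since $\mu<2(q-1)$, we can choose $\kappa$ with $2(1/p'-1)>\mu$. Next choose $\Lambda$ so large that the first term is at most $g^\mu/3$. Then choose $n\ge g^{-\mu-1}$ so that the second term is at most $g^\mu/3$. Finally choose $K$ so that the third term is at most $g^\mu/3$ and (G2) holds.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Part (a) follows from Lemmas~\ref{lem:amp} and~\ref{lem:gadget}, because $\mu/(\mu+1)\to1-1/(2q-1)$ as $\mu\to2(q-1)$. Part (b) follows from Lemmas~\ref{lem:amp} and~\ref{lem:lock} by letting $\mu\to\infty$.

For (c) we hide an assignment in a parity. This is a familiar device; related constructions appear in \cite{chw,papini}. Choose $n$ inner tasks of the longer branch, where $n$ is even and $n\ge N/2-2$. Give the $i$th of them delay $(1+\xi_{ij})/(2n)$ on device $j$, where the $\xi_{ij}$ are independent uniform signs. Give one edge of the other branch delay $1/2$, and let all other delays be $0$. The latency is then
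\[
\frac12+\frac{\Sigma+|\Sigma|}{4n},\qquad\Sigma=\sum_{i=1}^n\xi_{i,x_i}.
\]
For a secret $\mb y\in[M]^n$, reweight the law of the signs by the density $1+(-1)^{n/2}\prod_i\xi_{i,y_i}$. Every $\mb x$ that differs from $\mb y$ on the chosen tasks still observes independent uniform signs.

Now take $\mb x=\mb y$, write $\xi_i=\xi_{i,y_i}$, and let $\Sigma'=\sum_{i\ge3}\xi_i$, which is even. Under uniform signs $\E[\Sigma\prod_i\xi_i]=0$. Averaging $\xi_1\xi_2|\Sigma|$ over $\xi_1,\xi_2$ gives $\ind\{\Sigma'=0\}$, so
\[
\E\Big[|\Sigma|\prod_i\xi_i\Big]=(-1)^{n/2-1}\,\Prb(\Sigma'=0).
\]
Since $\Prb(\Sigma'=0)\ge1/n$, the expected latency of $\mb y$ is lower than that of every other choice by at least $1/(4n^2)$.

Let $\mb y$ be uniformly random. Until $\mb y$ is played, the observations have the same law as under uniform signs. So $\mb y$ is played within $T$ frames with probability at most $T/M^n\le1/2$. The expected regret is therefore at least $T/(8n^2)\ge T/(8N^2)$.\hfill$\square$

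\end{document}
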